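# Safe Multi-Agent Soft Policy Iteration under CVaR Constraints: Linear Last-Iterate Convergence in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) state that maximum entropy multi-agent policy iteration under Conditional Value-at-Risk (CVaR) constraints converges to a safe quantal response equilibrium (QRE). Their theorem assumes that risk factorizes across agents and gives no rate. This paper corrects the equilibrium formula and proves a stronger theorem without factorization, for a modified iteration with exact critics. Every iterate is safe and the return never decreases. For almost all risk levels and thresholds, the equilibrium residual exceeds $\varepsilon$ in only $O(1/\varepsilon)$ rounds. If the reward also avoids a null set, the whole policy sequence converges linearly to an exact QRE. This holds at every temperature and for any number of agents and constraints. The usual semialgebraic convergence theory does not apply, because the CVaR of a discounted cost can have infinitely many kinks. We replace it with a Sard theorem and an error bound for CVaR.

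## 1 Introduction

Safe multi-agent reinforcement learning asks a team to improve its return while respecting limits on cost. MACPO (Gu et al. 2023) improves policies monotonically under expected-cost constraints. HASAC (Liu et al. 2023) learns stochastic equilibrium policies without constraints. Liu et al. (2026) combine entropy regularization with CVaR constraints in WCMASAC. Their main result, Theorem 3, asserts convergence to a safe QRE under a factorization assumption, the risk-sensitive individual-global-max (RIGM) condition.

Rates are known for risk-neutral or smooth constraints. In constrained Markov potential games, Alatur et al. (2023) find an $\varepsilon$-Nash policy with $O(1/\varepsilon)$ rounds of constrained MDP solutions. Jordan, Barakat, and He (2024) use $O(\varepsilon^{-4})$ gradient steps under a uniform Slater condition. For static potential games, Jordan and Kamgarpour (2025) obtain feasible iterates and an $O(\varepsilon^{-3})$ best-iterate bound under a constraint qualification. Fan, Cao, and Wei (2026) bound the time-averaged stationarity residual of a sampled primal-dual method. None of these results makes the policy sequence converge to an exact equilibrium.

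Last-iterate guarantees exist for one agent with expected costs (Lu et al. 2026) and for unconstrained games at high temperature (Sun et al. 2024). For one agent with CVaR constraints, Chow et al. (2018) prove asymptotic local convergence, without safe iterates. In nonlinear programming, feasible methods converge on semialgebraic and tame problems (Bolte and Pauwels 2016), and such problems are generically well behaved (Drusvyatskiy, Ioffe, and Lewis 2016; Bolte, Hochart, and Pauwels 2018). Discounted CVaR is neither smooth nor tame (Example 2), so those theorems do not cover it.

This paper makes four contributions.

1. We prove that a constraint qualification holds for almost all risk levels and thresholds, for any number of CVaR constraints (Theorem 1).
2. We give a safe, monotone iteration that needs no factorization. It has an $O(1/\varepsilon)$ residual bound with no explicit dependence on the number of states or constraints (Theorem 2).
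3. We prove linear convergence of the whole policy sequence in almost every game (Theorem 3). To our knowledge, no such guarantee was available for constrained cooperative Markov games, even with expected costs.
4. With an optional deviation check, the limit is also an exact generalized Nash equilibrium of the regularized game (Theorem 4).

## 2 Preliminaries and Problem Formulation

### 2.1 The Constrained Cooperative Game

There are $n$ agents, a finite state space $\mathcal S$, and finite action sets $\mathcal A_i$ of size at most $A$. The transition kernel is $P$, the initial law is $\rho$, and the discount is $\gamma\in(0,1)$. Put $\tau=1/(1-\gamma)$. States that no policy can reach are deleted.

The reward $R(s,a)$ and the costs $c_1(s,a),\dots,c_h(s,a)$ are arbitrary functions of the state and joint action, with values in $[0,1]$. The list of costs contains the constraints of all agents.

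Let $\Pi$ be the polytope of stationary policies $\pi=(\pi_i(\cdot|s))_{i,s}$, with agents randomizing independently. Write $\nu_\pi(s)=\sum_t\gamma^t\mathbb P_\pi(s_t=s)$. At temperature $\beta>0$, with $\mathcal H$ denoting entropy, the objective is

$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big(R(s_t,a_t)+\beta\sum_i\mathcal H(\pi_i(\cdot|s_t))\Big).$$

With $b=1+\beta n(2+\log A)$, we have $0\le J\le\tau b$.

### 2.2 Joint CVaR Constraints

We treat two conventions for the total cost.

- **Discounted:** $C_j=\sum_{t\ge0}\gamma^tc_j(s_t,a_t)$.
- **Episodic:** $C_j=\sum_{t=0}^Tc_j(s_t,a_t)$, where $T$ is independent of the trajectory and $\mathbb P(T\ge t)=\gamma^t$.

**Definition 1 (Safety).** Fix risk levels $\omega\in(0,1]^h$ and thresholds $d\in\mathbb R^h$. Following Rockafellar and Uryasev (2000), set

$$E_j(\pi,\eta)=\mathbb E_\pi(C_j-\eta)_+,\qquad F_j(\pi,\eta)=\eta+\frac{E_j(\pi,\eta)}{\omega_j},\qquad G_j(\pi)=\min_{\eta\ge0}F_j(\pi,\eta).$$

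Then $G_j$ is the CVaR of $C_j$. A policy is *safe* if $G(\pi)\le d$. A *VaR vector* of $\pi$ is a vector $\eta$ of minimizers. It satisfies $\eta_j\le G_j(\pi)\le\tau/\omega_j$.

Let $C_j^{(t)}$ be the sum of the first $t$ cost terms. Define

$$w_{j,t}=(C_j^{(t+1)}-\eta_j)_+-(C_j^{(t)}-\eta_j)_+,$$

and divide this by $\gamma^t$ in the discounted case. In both cases $w_{j,t}\in[0,1]$ and

$$E_j(\pi,\eta_j)=\mathbb E_\pi\sum_t\gamma^tw_{j,t}.\tag{1}$$

**Lemma 1.** The function $E_j(\cdot,\eta)$ is analytic near $\Pi$. Each of its $\pi$-derivatives is bounded on $\Pi$, uniformly in $\eta\ge0$, and is continuous in $(\pi,\eta)$.

The proof is in Appendix A. Consequently $G$ is Lipschitz, and the pairs consisting of a policy and one of its VaR vectors form a compact set.

## 3 Method

Section 3.1 defines the equilibrium and the constraint qualification. Section 3.2 gives the iteration and its convergence. Section 3.3 treats arbitrary unilateral deviations.

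### 3.1 Safe Quantal Response Equilibria

Fix $\pi$ and a VaR vector $\eta$. Let $Q=R+\gamma PV$, where $V$ is the soft value function of $\pi$, and put $q_i(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}}Q(s,a)$.

For the history $H_t$ ending in $s_t$, define

$$Q_{j,t}(H_t,a)=\mathbb E_\pi\Big[\sum_{l\ge t}\gamma^{l-t}w_{j,l}\,\Big|\,H_t,\ a_t=a\Big]\in[0,\tau].$$

This depends only on the cost already incurred and the law of the cost-to-go, so a distributional critic supplies it. Agent $i$'s *tail critic* is

$$K_{ij}(s,a_i)=\frac1{\omega_j\nu_\pi(s)}\sum_t\gamma^t\,\mathbb E_\pi\big[\mathbf 1\{s_t=s\}\,\mathbb E_{a_{-i}\sim\pi_{-i}}Q_{j,t}(H_t,a)\big].$$

We set $K_{ij}=0$ where $\nu_\pi(s)=0$. For $\lambda\in\mathbb R_+^h$, define the Gibbs policy and the residual by

$$g_i^\lambda(a_i|s)\propto\exp\Big(\beta^{-1}\big(q_i(s,a_i)-\sum_j\lambda_jK_{ij}(s,a_i)\big)\Big),\tag{2}$$

$$\mathrm{Res}(\pi,\eta,\lambda)=\beta\sum_{s,i}\nu_\pi(s)\,\mathrm{KL}\big(\pi_i(\cdot|s)\,\|\,g_i^\lambda(\cdot|s)\big)+\lambda\cdot(d-G(\pi)).$$

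**Definition 2 (Safe QRE).** A safe policy $\pi$ is a *safe QRE* if $\pi=g^\lambda$ and $\lambda\cdot(d-G(\pi))=0$ for some VaR vector $\eta$ and some $\lambda\ge0$ common to all agents.

Formula (2) penalizes the excess $(C-\eta)_+$, as in Chow et al. (2018). Theorem 1 of Liu et al. (2026) penalizes $C\mathbf 1\{C\ge\eta\}$. Example 1 shows why the change is needed.

For $g\in\Pi$, define the predicted gain and the predicted safety margins by

$$U(g)=\sum_{s,i}\nu_\pi(s)\big[\langle g_i-\pi_i,q_i\rangle+\beta\mathcal H(g_i)-\beta\mathcal H(\pi_i)\big],$$

$$M_j(g)=d_j-G_j(\pi)-\sum_{s,i}\nu_\pi(s)\langle g_i-\pi_i,K_{ij}\rangle.$$

Each summand is evaluated at $s$. By Lemma 2 below, the last sum equals $\langle\nabla_\pi F_j(\pi,\eta_j),g-\pi\rangle$.

**Definition 3 (Regularity).** The pair $(\omega,d)$ is *regular* if $\max_g\min_jM_j(g)>0$ for every safe policy and each of its VaR vectors.

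This is the Mangasarian–Fromovitz condition. By compactness, these maxima then have a common lower bound $\kappa\in(0,1]$. Neither regularity nor $\kappa$ depends on $R$ or $\beta$.

**Theorem 1 (Sard theorem for CVaR).** In every game, the irregular pairs $(\omega,d)$ form a set of Hausdorff dimension at most $2h-1$, and hence a Lebesgue null set. If the costs are episodic, almost every $d$ is regular for each fixed $\omega$. The same holds for discounted costs when $\omega=(1,\dots,1)$.

The proof is in Appendix A.

### 3.2 Theoretical Analysis of Safe Soft Policy Iteration

Put $L=114\,n^{3/2}\tau^3\max\{b,1/\min_j\omega_j\}$. For $g\in\Pi$, let

$$x(s)=\sum_i\big\|\sqrt{g_i(\cdot|s)}-\sqrt{\pi_i(\cdot|s)}\big\|_2^2,\qquad X=\sum_s\nu_\pi(s)x(s)\le2n\tau.$$

Start from any safe policy $\pi^0$. Round $k$, with $\pi=\pi^k$, has three steps.

1. **Evaluation.** Compute the smallest VaR vector $\eta^k$ and the critics $q_i$ and $K_{ij}$.
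2. **Choice of target.** Find a saddle point $(g,u)$ of
$$z=\max_{g\in\Pi}\min_u\Big[u_0U(g)+\sum_ju_jM_j(g)\Big],\tag{3}$$
where $u=(u_0,\dots,u_h)$ ranges over probability vectors. Take $g$ uniform at unvisited states.
3. **Improvement.** All agents simultaneously set
$$\pi_i^{k+1}=(1-\alpha)\pi_i+\alpha g_i,\qquad \alpha=\min\{1,z/(2LX)\},$$
with $\alpha=1$ if $X=0$.

Problem (3) is concave-convex, so a saddle point exists. Taking $g=\pi$ shows $z\ge0$.

If $u_0>0$, put $\lambda^k=(u_1,\dots,u_h)/u_0$ and $\mathrm{Res}_k=\mathrm{Res}(\pi^k,\eta^k,\lambda^k)$. The Gibbs variational principle then gives

$$g=g^{\lambda^k}\text{ at visited states},\qquad z=u_0\,\mathrm{Res}_k.\tag{4}$$

If $u_0=0$, put $\mathrm{Res}_k=\infty$.

Step 2 is an entropic version of the feasible-direction problem of Pironneau and Polak (1973). Step 3 is the conservative mixture of Kakade and Langford (2002). The iteration does not need to know $\kappa$.

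**Lemma 2 (Accuracy of the predictions).** For all $\pi,g\in\Pi$ and $\alpha\in[0,1]$, the policy with components $\sigma_i=(1-\alpha)\pi_i+\alpha g_i$ satisfies

$$J(\sigma)\ge J(\pi)+\alpha U(g)-L\alpha^2X,$$

$$\Big|F_j(\sigma,\eta_j)-G_j(\pi)-\alpha\sum_{s,i}\nu_\pi(s)\langle g_i-\pi_i,K_{ij}\rangle\Big|\le L\alpha^2X.$$

**Lemma 3 (Safe monotonic improvement).** For every $R$, $\omega$ and $d$, all iterates are safe and $J(\pi^{k+1})\ge J(\pi^k)+\alpha z/2$.

Both proofs are in Appendix B.

**Theorem 2 (Finite-time bound).** Let $(\omega,d)$ be regular, let $R$ be arbitrary, and put $\Lambda=8n\tau^2b/\kappa$. The number of rounds with $\mathrm{Res}_k>\varepsilon$ is at most

$$L\Lambda^2\Big(1+\frac{4\tau b}{\beta\varepsilon}\Big).$$

Every limit point of $(\pi^k)$ is a safe QRE.

The proof is in Appendix C. The next theorem is the main result.

**Theorem 3 (Linear QRE convergence).** Fix any dynamics, any costs, either cost convention, and any $\beta>0$. For almost every $\omega$, and then for almost every $(R,d)$, the following holds. From every safe initial policy, the iteration is safe and monotone and converges to a safe QRE $\pi^*$, with

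$$\|\pi^k-\pi^*\|+\big(J(\pi^*)-J(\pi^k)\big)+\mathrm{Res}_k=O(\varrho^k)\quad\text{for some }\varrho<1.\tag{5}$$

More precisely:

**(a)** For every $\omega$, there is a null set of pairs $(R,d)$ outside which (5) holds whenever $(\omega,d)$ is regular.

**(b)** If the costs are episodic and $(\omega,d)$ is regular, the sequence converges to a safe QRE for *every* reward. In that case $\|\pi^k-\pi^*\|=O(k^{-p})$ and $\mathrm{Res}_k=O(k^{-1-p})$ for some $p>0$.

The proof is in Appendix D. The constants in Theorem 3 depend on the game and the initial policy.

### 3.3 Excluding All Unilateral Deviations

For expected costs, where $\omega=(1,\dots,1)$, the residual already controls deviations. Apply the performance difference identity to the reward $R-\lambda\cdot c$. Every safe $\sigma=(\sigma_i,\pi_{-i})$ then satisfies

$$J(\sigma)-J(\pi)\le\beta\sum_s\nu_\sigma(s)\,\mathrm{KL}(\pi_i\|g_i^\lambda)+\lambda\cdot(d-G(\pi)).$$

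Thus a safe QRE is a generalized Nash equilibrium. If $\rho$ has full support, the right side is at most $\tau\,\mathrm{Res}/\min_s\rho(s)$. Taking $\beta$ proportional to $\varepsilon$ in Theorem 2 then gives a safe $\varepsilon$-Nash policy of the unregularized game in $O(\varepsilon^{-2})$ rounds. Unlike the independent methods cited in Section 1, this requires the agents to share a multiplier.

For CVaR, an agent's own problem is nonconvex, so Definition 2 is only a first-order condition. Put $\varepsilon_k=1/\log(k+3)$, and add the following step in any infinite set of rounds.

4. **Deviation check.** Each agent $i$ proposes a maximizer $\sigma=(\sigma_i,\pi^k_{-i})$ of $J$ subject to $G_j(\sigma)\le d_j+\varepsilon_k$ for all $j$. The proposal is repaired to $\hat\sigma=\sigma+\sqrt{\varepsilon_k}(g-\sigma)$, where $g$ maximizes $\min_jM_j(g)$ computed at $\sigma$. If some repaired proposal is safe and beats the output of Step 3 by more than $\varepsilon_k$, it replaces that output.

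This step calls a single-agent global solver and may be expensive. Theorems 2 and 3 do not need it.

**Theorem 4 (Exact Nash limit).** With Step 4, Lemma 3 and Theorems 2 and 3 remain true. In both cases of Theorem 3, only finitely many proposals are accepted, and $J(\sigma_i,\pi^*_{-i})\le J(\pi^*)$ for every safe stationary unilateral deviation.

The proof is in Appendix E.

## 4 Examples

**Example 1 (The earlier formula fails).** One agent makes one decision among actions of cost $0,\frac12,1$, and then enters a cost-free absorbing state. RIGM is vacuous here. Take $R=0$, $\omega=\frac12$ and $d=\frac34$.

For action probabilities $(p_0,p_1,p_2)$, Definition 1 gives $G=\min\{p_1+2p_2,\ \frac12+p_2,\ 1\}$. Safety therefore forces $p_2\le\frac14$ or $p_1<\frac14$. The unique safe maximizer of entropy is $(\frac38,\frac38,\frac14)$, whose VaR is $\frac12$.

This policy has the form (2). Equations (7)–(9) of Liu et al. (2026) would instead make it proportional to $(1,e^{-t/2},e^{-t})$ for some $t$, which is impossible.

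**Example 2 (CVaR is not tame).** Take one state, one agent, discounted costs $0$ and $1$, $\gamma=\frac13$ and $\omega<1$. Let $p\in(0,1)$ be the probability of the costly action. The support of $C$ is a Cantor set.

For each bounded gap $(\eta',\eta'')$ of this set, $\{C\ge\eta''\}$ is a nontrivial increasing event in finitely many actions. Its probability rises from $0$ to $1$ with positive derivative in $p$. Where it equals $\omega$, both endpoints minimize $F(p,\cdot)$, and

$$F(p,\eta')-F(p,\eta'')=(\eta''-\eta')\big(\mathbb P_p(C\ge\eta'')/\omega-1\big)$$

has nonzero derivative. So $G$ has a kink there. Different gaps give different values of $p$. Hence $G$ is not piecewise $C^1$, and is not definable in any o-minimal structure.

**Example 3 (Some thresholds must be excluded).** In Example 2, take $d=0$. The only safe policy is $p=0$, which is not a Gibbs policy. A safe policy exists, but no safe QRE does.

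**Example 4 (Some rewards must be excluded from (5)).** Take one state, two agents with actions $\pm1$, zero cost, large $d$, $R=(1+a_1a_2)/2$ and $\beta=\frac12$. The only QRE is uniform.

From a symmetric start with mean action $m_0>0$, Steps 1–3 give $\tanh m_k\le m_{k+1}\le m_k$. Thus $m_k\to0$ with $m_{k+1}/m_k\to1$, and convergence is not linear.

## 5 Conclusion

Under CVaR constraints, soft policy iteration can be made safe, monotone and linearly convergent in almost every cooperative game, without risk factorization or high temperature. The results assume a finite game, exact critics and a safe initial policy. They concern equilibria, which need not maximize the team objective. For discounted costs and the exceptional null set of rewards, we prove only that all limit points are safe QREs.

## Appendix A: Proofs of Lemma 1 and Theorem 1

In the appendices, $C$ without a subscript is a constant that may change from line to line.

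**Proof of Lemma 1.** Each $\mathbb E_\pi w_{j,t}$ is a polynomial in $\pi$ with coefficients continuous in $\eta$. For complex $\pi$, its modulus is at most $(\max_s\sum_a\prod_i|\pi_i(a_i|s)|)^{t+1}$. The series (1) therefore converges uniformly in $(\pi,\eta)$ for $\pi$ in a fixed complex neighborhood of $\Pi$. Cauchy's estimates give the claims. ∎

For Theorem 1, we adapt the decomposition of Morse (1939) to parameters that enter nonsmoothly. Let $Y\subset\mathbb R^m$ be open, and let $\Theta$ be any subset of a Euclidean space. Call a vector-valued $f$ on $Y\times\Theta$ *admissible* if:

- it is analytic in $y$; and
- each $y$-derivative, including $f$ itself, is locally $a$-Hölder in $(y,\theta)$ for every $a<1$.

**Lemma 4.** Let $f$ be admissible and $a\in(0,1)$. Then $f^{-1}(0)$ is a countable union of pieces, each with a constant $C$ and the following property. For any $(y,\theta)$ and $(y',\theta')$ in the piece, there is a point $y''$ with $\|y''-y'\|\le C\|\theta-\theta'\|^a$ that is joined to $y$ by a smooth path of zeros of $f(\cdot,\theta)$.

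**Proof.** We use induction on $m$. The case $m=0$ is trivial.

For each rational ball $B\subset Y$, the set $B\times\{\theta:f(\cdot,\theta)\equiv0\text{ on }B\}$ is a piece, with $y''=y'$.

At any other zero, analyticity gives a nonvanishing $y$-derivative of least order. Hence some $y$-derivative $\varphi$ of a component of $f$, possibly of order zero, satisfies $\varphi=0$ and $\partial\varphi/\partial y_l\ne0$ there. There are countably many pairs $(\varphi,l)$.

For each pair, the set $\{\varphi=0,\ \partial\varphi/\partial y_l\ne0\}$ is locally a graph $y=\chi(\tilde y,\theta)$, where $\tilde y\in\mathbb R^{m-1}$ omits $y_l$. The map $\chi$ is analytic in $\tilde y$ by the implicit function theorem. It inherits the Hölder exponents of $\varphi$, because $|\partial\varphi/\partial y_l|$ is locally bounded below. Implicit differentiation gives the same exponents for its $\tilde y$-derivatives. So $\chi$ is admissible.

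Countably many bounded charts, on each of which $\chi$ is $\sqrt a$-Hölder, cover the set. In each chart, apply the induction hypothesis with exponent $\sqrt a$ to the admissible map $f(\chi(\tilde y,\theta),\theta)$. Map the resulting pieces and paths forward by $\chi$. The point $y''=\chi(\tilde y'',\theta)$ satisfies

$$\|y''-y'\|\le C\big(\|\tilde y''-\tilde y'\|+\|\theta-\theta'\|\big)^{\sqrt a}\le C\|\theta-\theta'\|^a.\qquad∎$$

**Proof of Theorem 1.**

*Step 1: Reduction to critical points.* Suppose regularity fails at $(\pi,\eta)$. The minimax theorem gives a probability vector $u$ with $\sum_ju_jM_j(g)\le0$ for all $g$. Taking $g=\pi$ shows that $G_j(\pi)=d_j$ on the support $I$ of $u$.

Let $Y$ be the relatively open face of $\Pi$ containing $\pi$. The derivative of $\sum_ju_jF_j(\cdot,\eta_j)$ along $Y$ then vanishes at $\pi$. There are finitely many pairs $(I,Y)$, so fix one and write $I=\{1,\dots,r\}$.

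Absorb the factors $1/\omega_j$ into $u$ and normalize $u_1=1$. Put

$$\theta=(u_2,\dots,u_r,\eta_1,\dots,\eta_r),\qquad\Phi(\pi,\theta)=\sum_{j\le r}u_jE_j(\pi,\eta_j).$$

Then $(\pi,\theta)$ is a zero of $f=\nabla_Y\Phi$, the gradient along $Y$.

The map $f$ is admissible. Indeed, $\psi=E_j(\cdot,\eta)-E_j(\cdot,\eta')$ is bounded by $|\eta-\eta'|$ on $Y$, and its derivatives are uniformly bounded by Lemma 1. On balls in $Y$, the interpolation inequality

$$\|\psi\|_{C^l}\le C\|\psi\|_\infty^{1-l/N}\|\psi\|_{C^N}^{l/N},$$

with $N$ large, gives every Hölder exponent below one.

*Step 2: Approximate monotonicity.* Fix $a\in(\frac12,1)$ and apply Lemma 4. Split the triples $(\pi,\theta,\omega)$ further into countably many classes, on each of which $\theta$ is bounded and $u_j,\omega_j$ are bounded away from zero.

Take two triples in one class. The point $\pi''$ from Lemma 4 is critical for $\Phi(\cdot,\theta)$ on $Y$ and has the same value as $\pi$. Taylor's theorem at $\pi''$ gives

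$$|\Phi(\pi',\theta)-\Phi(\pi,\theta)|\le C\|\theta-\theta'\|^{2a}.\tag{6}$$

In particular, the value $\phi=\Phi(\pi,\theta)$ is a Lipschitz function of $\theta$ on the class.

Writing $E_j=E_j(\pi,\eta_j)$, set

$$\zeta=(E_2,\dots,E_r,-u_1\omega_1,\dots,-u_r\omega_r)\in\mathbb R^{2r-1}.$$

Since $\eta_j$ minimizes $F_j(\pi,\cdot)$, we have $E_j(\pi,\eta_j')\ge E_j-\omega_j(\eta_j'-\eta_j)$. Multiplying by $u_j'$ and summing yields

$$\Phi(\pi,\theta')\ge\Phi(\pi,\theta)+\langle\zeta,\theta'-\theta\rangle-\|\theta'-\theta\|^2.$$

Add the same inequality with the triples exchanged, and use (6) twice. This gives

$$\langle\zeta-\zeta',\theta-\theta'\rangle\ge-C_0\|\theta-\theta'\|^{2a}\tag{7}$$

for some constant $C_0>0$.

*Step 3: Covering.* For $\delta\in(0,1)$, put $\Gamma=1+C_0\delta^{2a-2}$ and $\xi=\zeta+\Gamma\theta$. If $\|\theta-\theta'\|>\delta$, then (7) gives $\langle\xi-\xi',\theta-\theta'\rangle\ge\|\theta-\theta'\|^2$, so $\|\xi-\xi'\|>\delta$.

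Consequently, when $\xi$ ranges over a set of diameter $\delta$, the triple $(\theta,\zeta,\phi)$ ranges over a set of diameter $O(\Gamma\delta)=O(\delta^{2a-1})$. The whole range of $\xi$ is covered by $O((\Gamma/\delta)^{2r-1})$ sets of diameter $\delta$.

Finally, $(\omega_j,d_j)_{j\le r}$ is a Lipschitz function of $(\theta,\zeta,\phi)$. The levels $\omega_j$ are read from $\zeta$ and $u$, while

$$E_1=\phi-\sum_{j\ge2}u_jE_j,\qquad d_j=\eta_j+E_j/\omega_j.$$

These vectors therefore form a set of Hausdorff dimension at most $(2r-1)(3-2a)/(2a-1)$. Take the countable union over classes, and let $a\uparrow1$. The other $2(h-r)$ coordinates are free, which gives the bound $2h-1$.

*Step 4: Fixed risk levels.* For episodic costs, the finite sums of values of $c_j$, including the empty sum, form a locally finite set $\mathcal V_j$. Partition $[0,\infty)$ into the points of $\mathcal V_j$ and the complementary open intervals. On each interval, $F_j(\pi,\cdot)$ is affine.

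On the product of $Y$ with such cells, $(F_j)_{j\in I}$ is smooth. Moreover, $\partial F_j/\partial\eta_j=0$ at a minimizer inside an interval. By Step 1, $(d_j)_{j\in I}$ is a critical value of one of countably many smooth maps. The classical Sard theorem says that these values form a null set.

If all $\omega_j=1$, then $F_j(\cdot,\eta_j)\ge F_j(\cdot,0)$, with equality at $\pi$. Their derivatives along $Y$ agree at $\pi$, and Sard's theorem applies to $(F_j(\cdot,0))_{j\in I}$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We use the performance difference identity (Kakade and Langford 2002), with histories as states. For bounded history-dependent payoffs $f_t$ with action values $Q_t^\pi$, it reads

$$(\mathbb E_\sigma-\mathbb E_\pi)\sum_t\gamma^tf_t=\mathbb E_\sigma\sum_t\gamma^t\langle\sigma-\pi,Q_t^\pi\rangle=\mathbb E_\pi\sum_t\gamma^t\langle\sigma-\pi,Q_t^\sigma\rangle.\tag{8}$$

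The inner products are over joint actions at $s_t$.

*Step 1: Estimates at one state.* Call a product distribution $\mu$ a *hybrid* if each factor $\mu_i$ lies on the segment from $\pi_i$ to $g_i$. Squared Hellinger distance is convex and subadditive over products, so $\|\sqrt\mu-\sqrt\pi\|_2^2\le x$. Hence, for $f\ge0$ and $\epsilon>0$,

$$\langle\mu,f\rangle\le(1+\epsilon)\langle\pi,f\rangle+(1+1/\epsilon)\,x\|f\|_\infty.\tag{9}$$

Change one factor at a time from $\pi_i$ to $\sigma_i$. Each change is $\alpha(\mu-\mu')$ for two hybrids that differ only in having $g_i$ or $\pi_i$ as factor $i$. Write $\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})(\sqrt\mu+\sqrt{\mu'})$. Cauchy–Schwarz then gives, for any $f$,

$$|\langle\sigma-\pi,f\rangle|\le2\alpha\sqrt{nx}\,\max_{\mu\text{ hybrid}}\langle\mu,f^2\rangle^{1/2}.\tag{10}$$

Also $\sum_i\|g_i-\pi_i\|_1\le2\sqrt{nx}$. Taylor's theorem in $\alpha$ therefore gives

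$$\Big|\langle\sigma-\pi,f\rangle-\alpha\sum_i\langle g_i-\pi_i,\mathbb E_{\pi_{-i}}f\rangle\Big|\le2\alpha^2nx\|f\|_\infty.\tag{11}$$

*Step 2: Change of measure.* We claim that if $|f_t(H_t)|\le\sqrt{x(s_t)}$, then

$$\Big|(\mathbb E_\sigma-\mathbb E_\pi)\sum_t\gamma^tf_t\Big|\le28\alpha n\tau^2X.\tag{12}$$

Put $\gamma_1=2\gamma^2/(1+\gamma)$, which is at most $\gamma(1-\frac1{2\tau})$. Define

$$\varphi(s)=\mathbb E_\sigma\Big[\sum_t\gamma^t\sqrt{x(s_t)}\,\Big|\,s_0=s\Big],\qquad\psi(s)=\mathbb E_\sigma\Big[\sum_t\gamma_1^tx(s_t)\,\Big|\,s_0=s\Big].$$

Cauchy–Schwarz with weights $((1+\gamma)/2)^t$ gives $\varphi^2\le2\tau\psi$. Also $\psi\le2n\tau$.

Let $P_\pi$ and $P_\sigma$ be the state transition matrices. Applying (9) with $\epsilon=1/(4\tau)$ to $\psi=x+\gamma_1P_\sigma\psi$ gives

$$\psi\le11n\tau^2x+\Big(1-\frac1{4\tau}\Big)\gamma P_\pi\psi.$$

Since $\gamma\nu_\pi P_\pi\le\nu_\pi$, it follows that $\langle\nu_\pi,\psi\rangle\le44n\tau^3X$.

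In the last expression of (8), subtract from $Q_t^\sigma$ the term $f_t$, which does not depend on the action. The remainder has modulus at most $\gamma P\varphi$. By (9) with $\epsilon=1$, every hybrid satisfies

$$\langle\mu,(\gamma P\varphi)^2\rangle\le4\tau\gamma P_\pi\psi+8n\tau^2x.$$

The $\nu_\pi$-integral of the right side is at most $184n\tau^4X$. Now (10) and Cauchy–Schwarz bound the left side of (12) by $2\alpha\sqrt{nX}\sqrt{184n\tau^4X}$. This proves the claim.

*Step 3: Costs.* By (1) and (8),

$$E_j(\sigma,\eta_j)-E_j(\pi,\eta_j)=\mathbb E_\sigma\sum_t\gamma^t\langle\sigma-\pi,Q_{j,t}\rangle.$$

By (10), each inner product has modulus at most $2\alpha\tau\sqrt{nx}$. Replace $\mathbb E_\sigma$ by $\mathbb E_\pi$ using (12), and then linearize using (11). The total error is at most $58n^{3/2}\tau^3\alpha^2X$. Dividing by $\omega_j$ proves the cost estimate.

*Step 4: Return.* The soft performance difference identity and concavity of entropy give

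$$J(\sigma)-J(\pi)\ge\mathbb E_\sigma\sum_t\gamma^t\Big[\langle\sigma-\pi,Q\rangle+\alpha\beta\sum_i\big(\mathcal H(g_i)-\mathcal H(\pi_i)\big)\Big].$$

For a subprobability vector $p$ with at most $A$ entries, $\sum_ap_a\log_+^2(1/(Ap_a))\le4/e^2$. Hence $(\sum_ap_a\log^2p_a)^{1/2}\le1+\log A$. Differentiating $y\mapsto-\sum_ay_a^2\log y_a^2$ now shows that entropy is $2(2+\log A)$-Lipschitz as a function of $\sqrt p$.

The bracket thus has modulus at most $4\alpha\tau b\sqrt{nx}$. Applying (12) and (11) leaves $\alpha U(g)$, with error at most $114n^{3/2}\tau^3b\,\alpha^2X$. ∎

**Proof of Lemma 3.** At the saddle point, $U(g)\ge z$ and $M_j(g)\ge z$. The step size satisfies $L\alpha^2X\le\alpha z/2$. Lemma 2 gives the stated gain, and also

$$G_j(\pi^{k+1})\le F_j(\pi^{k+1},\eta_j^k)\le(1-\alpha)G_j(\pi^k)+\alpha d_j-\alpha z/2\le d_j.\qquad∎$$

## Appendix C: Proof of Theorem 2

The total gain in $J$ is at most $\tau b$.

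*Rounds with $z>\kappa/2$.* Since $X\le2n\tau$, we have $\alpha\ge\kappa/(8Ln\tau)$. Each such round gains at least $\kappa^2/(32Ln\tau)$. There are therefore at most $L\Lambda^2$ of them.

*Rounds with $z\le\kappa/2$.* We have $|U|\le2n\tau^2b$ on $\Pi$. Testing the saddle point against a policy whose margins are all at least $\kappa$ gives

$$z\ge-2n\tau^2b\,u_0+(1-u_0)\kappa.$$

Hence $u_0\ge1/\Lambda$ and $\|\lambda^k\|_1\le\Lambda$.

Squared Hellinger distance is at most KL divergence, so (4) gives $X\le\mathrm{Res}_k/\beta\le\Lambda z/\beta$. Thus $\alpha\ge\beta/(2L\Lambda)$, and

$$J(\pi^{k+1})-J(\pi^k)\ge\frac{\beta}{4L\Lambda^2}\,\mathrm{Res}_k.\tag{13}$$

Summing the gains proves the bound on the number of rounds. It also shows that (13) holds for all large $k$ and that $\mathrm{Res}_k\to0$.

*Limit points.* Pass to a subsequence along which $(\pi^k,\eta^k,\lambda^k)\to(\bar\pi,\bar\eta,\bar\lambda)$. The critics and multipliers are bounded, so all entries of $g^{\lambda^k}$ exceed a fixed positive number. Since $X\to0$, the policy $\bar\pi$ has full support at every state it visits.

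Its visited states therefore contain the support of $\rho$ and are closed under all joint actions. They make up all of $\mathcal S$. The critics are thus continuous at $(\bar\pi,\bar\eta)$, and $\mathrm{Res}(\bar\pi,\bar\eta,\bar\lambda)=0$. So $\bar\pi$ is a safe QRE. ∎

## Appendix D: Proof of Theorem 3

Identify the relative interior $\Pi^\circ$ with an open convex subset of $\mathbb R^m$. By the policy gradient formula and (2), for each tangent vector $\delta$,

$$\Big\langle\nabla J-\sum_j\lambda_j\nabla_\pi F_j,\ \delta\Big\rangle=\beta\sum_{s,i}\nu_\pi(s)\langle\delta_i,\log g_i^\lambda-\log\pi_i\rangle.$$

For safe $\pi$ in a compact subset of $\Pi^\circ$ and bounded $\lambda$, Pinsker's inequality therefore gives

$$\|g^\lambda-\pi\|+\Big\|\nabla J(\pi)-\sum_j\lambda_j\nabla_\pi F_j(\pi,\eta_j)\Big\|\le C\sqrt{\mathrm{Res}}.\tag{14}$$

The next lemma uses the Lipschitz parametrization of Minty (1962). Drusvyatskiy and Lewis (2010) used such a parametrization to prove generic nondegeneracy for convex and lower-$C^2$ functions.

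**Lemma 5 (Generic error bound).** Fix $\omega$. For almost every $(R,d)$, the following holds. Suppose safe policies $\pi^k$, VaR vectors $\eta^k$ and multipliers $\lambda^k\ge0$ converge to a triple $(\bar\pi,\bar\eta,\bar\lambda)$ satisfying Definition 2. Then $J(\bar\pi)-J(\pi^k)\le C\,\mathrm{Res}_k$ for all large $k$.

**Proof.**

*Step 1: Rewards control the gradient.* Write $\nabla J(\pi)=B(\pi)R+b_0(\pi)$, where $B$ and $b_0$ are smooth on $\Pi^\circ$ and $R$ may be any real vector.

The matrix $B(\pi)$ is onto. To see this, take any functions $y_i(s,\cdot)$ with mean zero under $\pi_i(\cdot|s)$. The reward $R(s,a)=\sum_iy_i(s,a_i)/\nu_\pi(s)$ has unregularized value zero at every state, so its policy gradient is $\delta\mapsto\sum_{s,i}\langle\delta_i,y_i\rangle$. Every linear functional on the tangent space has this form.

We can thus cover $\Pi^\circ$ by the interiors of countably many closed balls $W\subset\Pi^\circ$ with the following property. The reward coordinates split as $R=(R',R'')$, with $R'\in\mathbb R^m$, so that the corresponding square block of $B(\pi)$ is invertible throughout $W$.

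*Step 2: Lipschitz coordinates for equilibria.* Fix $W$ and an integer $N$. Let $Z$ consist of the tuples $(\pi,\eta,\lambda,R,d)$ such that $\pi\in W$, $\eta$ is a VaR vector of $\pi$, $\lambda\ge0$, $\max\{\|\lambda\|_1,\|R\|,\|d\|\}\le N$, and

$$\nabla J(\pi)=v:=\sum_j\lambda_jv_j,\qquad G(\pi)\le d,\qquad\lambda\cdot(d-G(\pi))=0.$$

Here $v_j=\nabla_\pi F_j(\pi,\eta_j)$. Let $\ell$ bound all the Hessians $\nabla_\pi^2F_j$. Then

$$G_j(\tilde\pi)\le G_j(\pi)+\langle v_j,\tilde\pi-\pi\rangle+\tfrac\ell2\|\tilde\pi-\pi\|^2.$$

For two tuples, add this to the inequality with their roles exchanged. This gives $\langle v_j-\tilde v_j,\pi-\tilde\pi\rangle\le\ell\|\pi-\tilde\pi\|^2$.

Define

$$\xi=(p,t,R''),\qquad p=(1+\ell N)\pi-v,\qquad t=\lambda-(d-G(\pi)).$$

The vector $\xi$ has the same dimension as $(R,d)$. Complementarity gives $\lambda=t_+$ and $d=G(\pi)+(-t)_+$. For two tuples,

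$$\langle p-\tilde p,\pi-\tilde\pi\rangle\ge\|\pi-\tilde\pi\|^2-C\|\lambda-\tilde\lambda\|\,\|\pi-\tilde\pi\|.$$

So $\pi$ is a Lipschitz function of $\xi$ on $\xi(Z)$. It follows that $v$ and $d$ are Lipschitz in $\xi$, and by Step 1 so is $R'$.

Extend $\xi\mapsto(R,d)$ to a Lipschitz map $\Psi$ on the whole space. By Rademacher's theorem and the area formula, the points where $\Psi$ lacks an invertible derivative have a null image. Exclude these images for all $W$ and $N$. For every remaining $(R,d)$, each preimage $\bar\xi$ has a neighborhood on which

$$\|\xi-\bar\xi\|\le C\|\Psi(\xi)-(R,d)\|.\tag{15}$$

*Step 3: Approximate equilibria solve nearby games.* Choose $W$ with $\bar\pi$ in its interior, and take $N$ large. By continuity, $\mathrm{Res}_k\to0$.

For each $j$, the smaller of $\lambda_j^k$ and $d_j-G_j(\pi^k)$ is at most $\sqrt{\mathrm{Res}_k}$. Make it zero by changing $\lambda_j^k$ or $d_j$. By (14) and Step 1, a change of size $O(\sqrt{\mathrm{Res}_k})$ in $R'$ then makes the gradient equation exact.

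The modified tuples lie in $Z$, and their coordinates converge to those of the limiting tuple. Therefore (15) gives

$$\|\pi^k-\bar\pi\|\le C\sqrt{\mathrm{Res}_k}.$$

The smooth function $J(\pi)+\sum_j\bar\lambda_j(d_j-F_j(\pi,\bar\eta_j))$ is critical at $\bar\pi$, where it equals $J(\bar\pi)$. Since $G_j\le F_j(\cdot,\bar\eta_j)$, Taylor's theorem gives

$$J(\bar\pi)-J(\pi^k)\le\bar\lambda\cdot(d-G(\pi^k))+C\|\pi^k-\bar\pi\|^2.$$

Eventually $\bar\lambda\le2\lambda^k$ coordinatewise, so both terms are $O(\mathrm{Res}_k)$. ∎

**Proof of Theorem 3.** Let $J^*=\lim J(\pi^k)$ and $e_k=J^*-J(\pi^k)$. By Appendix C, for large $k$ the multipliers are bounded and the policies lie in a compact subset of $\Pi^\circ$. We first show that, for some $\vartheta\in[\frac12,1)$ and all large $k$,

$$e_k^{2\vartheta}\le C\,\mathrm{Res}_k\le C'(e_k-e_{k+1}).\tag{16}$$

The second inequality is (13).

*Case (a).* Exclude the null set of Lemma 5 and take $\vartheta=\frac12$. If no constant worked in the first inequality, we could choose $k_l\to\infty$ with $e_{k_l}>l\,\mathrm{Res}_{k_l}$. A further subsequence converges to a safe QRE of value $J^*$. This contradicts Lemma 5.

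*Case (b).* We use the standard Łojasiewicz argument (Attouch and Bolte 2009). The smallest VaR $\eta_j^k$ belongs to the finite set $\mathcal V_j\cap[0,d_j]$. For each of the finitely many possible vectors $\eta$, the function

$$\mathcal L_\eta(\pi,y)=J(\pi)+\sum_jy_j^2\big(d_j-F_j(\pi,\eta_j)\big)$$

is analytic on $\Pi^\circ\times\mathbb R^h$. At $\eta=\eta^k$ and $(\pi,y)=(\pi^k,\sqrt{\lambda^k})$, the definition of the residual and (14) give

$$0\le\mathcal L_\eta-J(\pi^k)\le\mathrm{Res}_k,\qquad\|\nabla\mathcal L_\eta\|^2\le C\,\mathrm{Res}_k.$$

Łojasiewicz's inequality states that an analytic function $f$ satisfies $|f-f(x_0)|^\vartheta\le C\|\nabla f\|$ near $x_0$, for some $\vartheta\in(\frac12,1)$. The limit points form a compact set on which $\mathcal L_\eta=J^*$. Cover it by finitely many such neighborhoods and take the largest exponent. This gives (16).

*Rates.* If $e_k=0$ for some large $k$, then (13) and (14) show that the sequence is constant from then on. Assume otherwise.

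For $\vartheta=\frac12$, inequality (16) makes $e_k$ decay geometrically. For $\vartheta>\frac12$, convexity and (16) bound $e_{k+1}^{1-2\vartheta}-e_k^{1-2\vartheta}$ below by a positive constant. Hence $e_k=O(k^{-1/(2\vartheta-1)})$. In both cases $\mathrm{Res}_k\le Ce_k$.

By (14) and (16),

$$\|\pi^{k+1}-\pi^k\|\le C\sqrt{e_k-e_{k+1}}\le C\,\frac{e_k-e_{k+1}}{e_k^\vartheta}\le C\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big).\tag{17}$$

The sequence therefore converges, with $\|\pi^k-\pi^*\|\le Ce_k^{1-\vartheta}$. Its limit is a safe QRE by Theorem 2. This proves (a) and (b). The opening statement follows from (a), Theorem 1 and Fubini's theorem. ∎

## Appendix E: Proof of Theorem 4

Step 4 preserves safety and can only increase $J(\pi^{k+1})$. Lemma 3, Theorem 2, inequality (16) and the decay rates for $e_k$ are therefore unchanged.

An accepted proposal gains more than $\varepsilon_k$, whereas $e_k=o(\varepsilon_k)$. So only finitely many proposals are accepted. After the last one, (17) applies. This proves Theorem 3 for the extended iteration, and shows that $\|\pi^k-\pi^*\|=o(\varepsilon_k)$.

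Suppose some safe deviation $(\sigma_i,\pi^*_{-i})$ has value $J^*+\Delta$ with $\Delta>0$. Since $G$ is Lipschitz, $(\sigma_i,\pi^k_{-i})$ satisfies the relaxed constraints of Step 4 for large $k$. Agent $i$'s proposal $\sigma^k$ thus has value at least $J^*+\Delta-o(1)$.

Every limit point of these proposals is safe. By compactness and Lemma 1, the value $\max_g\min_jM_j(g)$ computed at $\sigma^k$ is eventually at least $\kappa/2$. Lemma 2 with $\alpha=\sqrt{\varepsilon_k}$ then gives, for large $k$,

$$G_j(\hat\sigma^k)\le d_j+\varepsilon_k-\tfrac\kappa2\sqrt{\varepsilon_k}+2n\tau L\varepsilon_k<d_j.$$

Uniform continuity of $J$ gives $J(\hat\sigma^k)\ge J^*+\Delta-o(1)>J^*+\varepsilon_k$. A proposal would therefore be accepted at every sufficiently late check, which is a contradiction. ∎
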